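# Bounded Gradients, Not Bounded Adapters: Sharp Limits on Low-Rank Fine-tuning by SGD for Dissipative Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The unified convergence theory of Jiang et al. for low-rank adaptation (LoRA) and representation fine-tuning (ReFT) assumes that both the loss gradient and the adapter matrices are bounded. We determine how far these assumptions can be relaxed for smooth finite-sum losses that are dissipative, meaning that the mean gradient pulls large updates back toward zero.

We first construct a smooth, coercive, dissipative loss with bounded gradients on which, with high probability, every small constant step size $\alpha$ makes the adapter norm grow forever as $(1+\alpha^2t)^{1/4}$. This is the fastest possible order. Nevertheless, bounded sample gradients give the usual bound $O(1/(\alpha T)+\alpha)$ on the average squared gradient at every horizon $T$. The gradient bound cannot be replaced by even arbitrarily slow growth. If sample gradients are at most $\Gamma(\|\Delta\|)$ at update $\Delta$, with $\Gamma$ concave, sublinear and unbounded, the guarantee lasts for order $\alpha^{-2}\Gamma^{-1}(\Theta(1/\alpha))^2$ steps. After that, SGD diverges exponentially on a worst-case loss. Our examples are nonconvex and are chosen for a given initialization, and the divergent ones also depend on $\alpha$.

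## 1. Introduction

LoRA [4] and the DiReFT form of ReFT [14] both train a product of two thin matrices inside a frozen model. Jiang et al. [5] treat them as one algorithm, model efficient fine-tuning (MeFT), and show that it has the classical convergence guarantee of stochastic gradient descent (SGD) [3]. A smooth function of a product need not be globally smooth in the factors, so their proof assumes two bounds. One bounds the gradient with respect to the weight matrix, and can be checked before training. The other bounds the singular values of every adapter that the algorithm will produce.

Later work avoids the second assumption by using exact gradients or normalized updates [6, 12], or by keeping the sum of the squared step sizes bounded [10]. This leaves open what plain SGD does in a long run with a fixed or slowly decaying step size. We show that the two assumptions play opposite roles there. The adapter bound can be false, yet it is not needed. The gradient bound is exactly the growth restriction under which one step size is safe at all horizons.

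**Contributions.** For smooth dissipative finite sums, we prove the following: a) with bounded sample gradients, the worst-case adapter norm has order $(1+\sum_{s<t}\alpha_s^2)^{1/4}$, and a single loss attains this order for all small step-size schedules and all times; b) the classical SGD bound still holds at every horizon; c) under any concave, sublinear, unbounded gradient envelope, the worst-case horizon is finite, and we give matching upper and lower bounds on it; d) dissipativity cannot be weakened to the coercivity assumed in [5]. Related work and all proofs are in the Appendix.

## 2. Preliminaries and Problem Formulation

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius (or Euclidean), spectral and nuclear norms. A prime on an iterate denotes its value after one step.

**LoRA.** A frozen matrix $W_0\in\mathbb R^{d\times k}$ is replaced by $W_0+\Delta$, where $\Delta=BA$, $B\in\mathbb R^{d\times r}$ and $A\in\mathbb R^{r\times k}$. Training normally starts from $B_0=0$.

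**ReFT.** Without its bias, DiReFT maps a representation $h$ to $(I+BA)h$. This is the case $W_0=I$. LoReFT instead uses $\Delta=\mathbf R^\top(\mathbf U-\mathbf R)$, where $\mathbf R$ has orthonormal rows.

**Problem formulation.** We absorb $W_0$ into the differentiable sample losses $f_s$. For a finite dataset $\mathcal D$ and $v=(A,B)$, the objective is

$$F(v)=f(BA),\qquad f=\frac1{|\mathcal D|}\sum_{s\in\mathcal D}f_s\ \ge f^*>-\infty .$$

For deterministic step sizes $\alpha_t>0$, define

$$\tau_t=\sum_{j<t}\alpha_j^2,\qquad \sigma_t=\max\{\|A_t\|_2,\|B_t\|_2\},\qquad G(\Delta)=\max_s\|\nabla f_s(\Delta)\| .$$

Assumption 2 of [5] is that $\sup_t\sigma_t\le\sigma$. Under it and their other assumptions, their Eq. (24) gives, for small constant $\alpha$ and every $T$,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(v_t)\|^2\le C\Big(\frac1{\alpha T}+\alpha\Big), \tag{1}$$

where $C$ grows with $\sigma$. Their main theorem is the case $\alpha\propto T^{-1/2}$.

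## 3. The Limits of Model Efficient Fine-tuning

We analyze the algorithm of [5], allowing the step size to vary.

**Algorithm 1 (MeFT).** For $t=0,1,\dots$:

1. Draw a uniform mini-batch, independently of the past.
2. Let $H_t$ be the average of $\nabla f_s(B_tA_t)$ over the mini-batch.
3. Set $A_{t+1}=A_t-\alpha_tB_t^\top H_t$ and $B_{t+1}=B_t-\alpha_tH_tA_t^\top$.

None of our assumptions refers to the trajectory.

**Assumption 1.** *The gradient $\nabla f$ is $L$-Lipschitz.*

**Assumption 2.** *There is a positive, continuous, nondecreasing, concave function $\Gamma$ with $G(\Delta)\le\Gamma(\|\Delta\|)$.*

**Assumption 3 (dissipativity).** *There are $\gamma\in(0,1]$ and $R>0$ such that $\langle\nabla f(\Delta),\Delta\rangle\ge\gamma\,G(\Delta)\|\Delta\|$ whenever $\|\Delta\|\ge R$.*

A constant $\Gamma$ is the per-sample form of the gradient bound in [5]. In that case Assumption 3 holds for every convex coercive $f$, because such a function grows at least linearly and $\langle\nabla f(\Delta),\Delta\rangle\ge f(\Delta)-f(0)$. Individual samples need not be convex or coercive.

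The main tool is a potential that pays for the curvature created by large adapters. For a stochastic gradient $H$, let

$$Q=B^\top B-AA^\top,\qquad m=\tfrac12\big(\|A\|^2+\|B\|^2-\|Q\|_*\big),$$

$$\Phi=\|Q\|^2+(m-\sqrt rR)_+^2,\qquad J=\|BB^\top H\|^2+\|HA^\top A\|^2 .$$

Set $c_0=\gamma^5/(100\sqrt r)$. In the upper bounds, $C$ depends only on $L,\Gamma,\gamma,R,r,\|v_0\|$ and $F(v_0)-f^*$.

**Lemma 1.** *Let Assumptions 2 and 3 hold. From any point with $\alpha G(\Delta)\le c_0$, one step of size $\alpha$ satisfies*

$$\mathbb E\Phi'\le\Phi-\alpha^2\Big(\tfrac12\mathbb EJ+G(\Delta)^2\|\Delta\|^2\Big)+C\alpha^2 .$$

The step-size condition involves neither $L$ nor the adapter norms. The term $J$ is the one that an adapter bound would otherwise have to control.

**Theorem 2 (bounded gradients suffice).** *Let Assumptions 1–3 hold with $\Gamma\equiv G$, and let $\alpha_t\le c_0/G$. For all $T\ge1$ and $\lambda>0$,*

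$$\sum_{t<T}\alpha_t\mathbb E\|\nabla F(v_t)\|^2\le C(1+\tau_T),$$

$$\mathbb E\sigma_T^4\le C(1+\tau_T),\qquad \mathbb P\Big(\max_{t\le T}\sigma_t^4\ge\lambda\Big)\le\frac{C(1+\tau_T)}\lambda .$$

*In particular, (1) holds for every $T$.*

**Setting of the lower bounds.** Fix any $r\ge1$, $d\ge2$ and $k>r$. Let $B_0=0$, and let $A_0$ be any given matrix with $\|A_0\|_2=1$. Each example has two samples, is run with batch size one, and may depend on $A_0$. The constants $L_0,G_0,\alpha_*,c,C$ in the lower bounds are absolute. Let $\mathcal F(\Gamma)$ be the class of coercive two-sample losses that satisfy Assumptions 1–3 with $L=L_0$, $\gamma=1$ and $R=5$.

**Theorem 3 (the adapters are unbounded).** *There is one loss in $\mathcal F(G_0)$ with the following property. For every schedule with $\sup_t\alpha_t\le\bar\alpha\le\alpha_*$, with probability at least $1-e^{-2/\bar\alpha^2}$,*

$$\|B_tA_t\|\le2\quad\text{and}\quad c(1+\tau_t)\le\sigma_t^4\le C(1+\tau_t)\qquad\text{for all }t\ge0 .$$

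**Theorem 4 (bounded gradients are necessary).** *Let $\Gamma$ be as in Assumption 2 and unbounded, with $\Gamma(w)=o(w)$ and $\Gamma(0)\ge G_0$. Let the step size $\alpha$ be constant and sufficiently small.*

*(a) Under Assumptions 1–3, for every $T$ and $\delta>0$,*

$$\frac1T\sum_{t<T}\|\nabla F(v_t)\|^2\le\frac C\delta\Big(\frac1{\alpha T}+\alpha\Big)$$

*with probability at least $1-\delta-C(1+\alpha^2T)/\Gamma^{-1}(c_0/\alpha)^2$.*

*(b) There are a loss in $\mathcal F(\Gamma)$, depending on $\alpha$, and a time $T_*\le C\alpha^{-2}\Gamma^{-1}(2/\alpha)^2$ such that*

$$\|\nabla F(v_t)\|^2\ge\|B_tA_t\|\ge3^{\,t-T_*}\qquad\text{for all }t\ge T_*,$$

*with probability tending to one as $\alpha\to0$.*

Theorem 2 also cannot be strengthened in two other natural directions.

**Proposition 5.** *Let the step size $\alpha\le\alpha_*$ be constant.*

*(a) For each $T\ge C\alpha^{-4}$, some loss in $\mathcal F(G_0)$ has $\max_{t\le T}\|\nabla F(v_t)\|^2\ge c\alpha\sqrt T$ with probability at least $1-e^{-2/\alpha^2}$.*

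*(b) Some $L_0$-smooth two-sample loss with $G(\Delta)\le G_0$ and $f(\Delta)\ge\|\Delta\|/2-C$ has $\mathbb E\|\nabla F(v_t)\|^2\to\infty$ exponentially fast.*

**Convergence rate.** For dissipative losses with bounded gradients and small steps, Theorems 2 and 3 show that the adapters are almost surely bounded on every loss if and only if $\sum_t\alpha_t^2<\infty$. Convergence requires much less. Every schedule $\alpha_t=\alpha(t+1)^{-p}$ with small $\alpha$ and $0<p<1$ retains its classical rate. Taking $\alpha\propto T^{-1/2}$ recovers the $O(T^{-1/2})$ rate of [5] without an adapter bound.

Individual iterates can be much worse than the average. The order in Proposition 5(a) is sharp, by Theorem 2 and the inequality $\|\nabla F(v_t)\|^2\le2G^2\sigma_t^2$.

**Length of the guarantee.** If $\Gamma(w)\asymp(1+w)^\beta$ with $0<\beta<1$, the worst-case horizon is $\Theta(\alpha^{-2-2/\beta})$. If $\Gamma(w)\asymp\log(2+w)$, it is $\exp(\Theta(1/\alpha))$. If $\Gamma$ is bounded, it is infinite.

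**DiReFT vs. LoReFT.** For $d=k$, all of these results apply to DiReFT. Theorem 4(b) does not carry over to LoReFT, whose update of $\mathbf U$ is $\mathbf U'=\mathbf U-\alpha\mathbf RH$. On the loss used there, $H=\lambda\Delta$ with $0\le\lambda\le2$ whenever $\|\Delta\|\ge5$. So if $\|\mathbf U\|\ge5+\sqrt r$, then

$$\mathbf U'=(1-\alpha\lambda)\mathbf U+\alpha\lambda\mathbf R,\qquad\text{and hence}\qquad\|\mathbf U'\|\le\|\mathbf U\| .$$

For smaller $\mathbf U$ the step is bounded. Thus LoReFT stays bounded, under any update that keeps the rows of $\mathbf R$ orthonormal, on a loss where DiReFT diverges.

**Scope.** We do not claim the lower bounds for convex losses, or for a loss chosen independently of a random $A_0$. The divergence in Proposition 5(b) is shown through an event of small positive probability. We have not optimized the dependence of the upper bounds on $r$.

## References

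[1] S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.

[2] S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

[3] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

[4] E. J. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

[5] Z. Jiang, N. Saadati, A. Balu, M. Pham, J. R. Waite, N. Saleem, C. Hegde, and S. Sarkar. A unified convergence theory for large language model efficient fine-tuning. *OPT Workshop*, 2024.

[6] S. Mu and D. Klabjan. On the convergence rate of LoRA gradient descent. *ICML*, 2026. arXiv:2512.18248.

[7] F. Pashakhanloo and J. A. Zavatone-Veth. Broken scale symmetries in undercomplete linear autoencoders. arXiv:2610.03640, 2026.

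[8] R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16:1–33, 1970.

[9] M. Raginsky, A. Rakhlin, and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. *COLT*, 2017.

[10] C. Shou and Y. Lei. High-probability generalization analysis of LoRA training by SGD. arXiv:2612.06649, 2026.

[11] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.

[12] R. Wang, C. Liu, and J. C. S. Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.

[13] Y. Wang, M. Chen, T. Zhao, and M. Tao. Large learning rate tames homogeneity: Convergence and balancing effect. *ICLR*, 2022.

[14] Z. Wu et al. ReFT: Representation finetuning for language models. arXiv:2404.03592, 2024.

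[15] L. Ziyin, M. Wang, H. Li, and L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193, 2024.

## Appendix A. Additional Analysis

### A.1. Comparison of guarantees

**Table 1:** Guarantees for plain SGD on both factors with a constant step size. All assume smoothness.

| Result | Other main hypotheses | Horizon covered | Adapter norm |
|---|---|---|---|
| [5] | bounded gradient, variance and adapters | all $T$ | assumed bounded |
| [10], Theorem 3.4 | nonnegative samples, bounded variance | $\tilde O(\alpha^{-4/3})$ | $O(T^{1/8})$ |
| [10], Theorem 3.8 | also bounded sample sublevel sets | $O(\alpha^{-2})$ | $O(1)$ |
| Theorems 2, 3 | dissipative, bounded sample gradients | all $T$ | $(1+\alpha^2T)^{1/4}$, tight |
| Theorem 4 | dissipative, envelope $\Gamma$ | $\alpha^{-2}\Gamma^{-1}(\Theta(1/\alpha))^2$, tight | can diverge exponentially afterward |

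### A.2. Related Works

**Convergence of LoRA.** Mu and Klabjan [6] removed the adapter bound for exact gradients with adaptive steps, and observed growing adapters numerically. Wang, Liu and Lui [12] improved that rate and analyzed normalized stochastic methods. They also showed that finite-variance noise can give plain SGD an infinite expected loss after one step, which cannot happen for a finite sum.

The closest positive result is that of Shou and Lei [10], who control the adapters through $Q$ when $\tau_T=O(1)$. They do not assume bounded gradients, so their hypotheses and ours are not nested. Our results address the regime $\tau_T\to\infty$, where Theorem 3 rules out a uniform adapter bound.

**Balance and noise.** Gradient flow conserves $Q$ [2]. Its squared norm is a standard regularizer [11], and large steps can reduce the imbalance [13]. We use $\|Q\|^2$ only in the analysis.

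Noise-driven motion along symmetry directions is studied in [15]. For linear autoencoders, [7] describes a scale drift that is predicted to stop at the stability threshold. The growth mechanism in Theorem 3 comes from the theory of normalization [1]: the gradient of a scale-invariant loss is orthogonal to the parameter, so each step increases its norm. We combine it with a confining term that is flat enough to remain stable as the adapter grows. Assumption 3 is a variant of the dissipativity condition used for Langevin dynamics [9].

### A.3. Proof for Lemma 1

Write $G=G(\Delta)$, $\bar J=\mathbb EJ$ and $g=(B^\top H,HA^\top)$. Since $\|H\|\le G$,

$$\|g\|^2=\langle H,BB^\top H+HA^\top A\rangle\le G\sqrt{2J}. \tag{2}$$

**Step 1: the imbalance.** The first-order terms in the update of $Q$ cancel, leaving

$$Q'=Q+\alpha^2(U-V),\qquad U=AH^\top HA^\top,\quad V=B^\top HH^\top B .$$

Expanding the four traces gives

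$$\langle Q,U-V\rangle=\|\Delta H^\top\|^2+\|\Delta^\top H\|^2-J .$$

Both $U$ and $V$ are positive semidefinite, so

$$\|U-V\|^2\le\|U\|^2+\|V\|^2=\|HA^\top AH^\top\|^2+\|H^\top BB^\top H\|^2\le G^2J .$$

Therefore

$$\|Q'\|^2\le\|Q\|^2+4\alpha^2G^2\|\Delta\|^2-(2-\alpha^2G^2)\alpha^2J. \tag{3}$$

**Step 2: properties of $m$.** The Powers–Størmer inequality [8] states that $\|X^{1/2}-Y^{1/2}\|^2\le\|X-Y\|_*$ for positive semidefinite $X,Y$. With $X=B^\top B$ and $Y=AA^\top$, it gives

$$m\le\operatorname{tr}(X^{1/2}Y^{1/2})\le\sqrt r\,\|X^{1/2}Y^{1/2}\|=\sqrt r\,\|\Delta\|. \tag{4}$$

For an orthogonal projection $\Pi$ on $\mathbb R^r$,

$$\|B\Pi\|^2+\|(I-\Pi)A\|^2=\|A\|^2+\operatorname{tr}(\Pi Q).$$

The minimum over $\Pi$ equals $m$, and is attained by the projection onto the negative eigenspace of $Q$. Fix this $\Pi$ and note that

$$\langle H,\Delta\rangle=\langle HA^\top,B\Pi\rangle+\langle B^\top H,(I-\Pi)A\rangle .$$

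Applying Cauchy–Schwarz, and separately using the same $\Pi$ at the next iterate, we obtain

$$\langle H,\Delta\rangle^2\le m\|g\|^2,\qquad m'\le m-2\alpha\langle H,\Delta\rangle+\alpha^2\|g\|^2. \tag{5}$$

**Step 3: the drift.** Let $\bar m=(m-\sqrt rR)_+$. By (5),

$$\bar m'^2\le\big(\bar m-2\alpha\langle H,\Delta\rangle+\alpha^2\|g\|^2\big)^2 .$$

If $\bar m>0$, then $\|\Delta\|>R$ by (4), so Assumption 3 applies. Together with (2) and Jensen's inequality, this gives

$$\mathbb E\bar m'^2\le\bar m^2-4\alpha\gamma G\bar m\|\Delta\|+2\alpha^2G\bar m\sqrt{2\bar J}+8\alpha^2G^2\|\Delta\|^2+4\alpha^4G^2\bar J .$$

Now use $2G\bar m\sqrt{2\bar J}\le\bar J/2+4G^2\bar m^2$ and $5\alpha^2G^2\le1/2$. Adding (3) yields

$$\mathbb E\Phi'-\Phi\le-\alpha^2\bar J-4\alpha\gamma G\bar m\|\Delta\|+\alpha^2G^2\big(12\|\Delta\|^2+4\bar m^2\big). \tag{6}$$

Put $R_1=20\sqrt rR/\gamma^2$ and suppose that $\|\Delta\|\ge R_1$. Assumption 3, (5) and (2) give $\gamma^2G^2\|\Delta\|^2\le mG\sqrt{2\bar J}$. Since $m^2\le2\bar m^2+2rR^2$,

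$$14G^2\|\Delta\|^2\le\tfrac12\bar J+196\gamma^{-4}G^2m^2\le\tfrac12\bar J+392\gamma^{-4}G^2\bar m^2+G^2\|\Delta\|^2 .$$

Hence, for every $\Delta$,

$$13G^2\|\Delta\|^2\le\tfrac12\bar J+392\gamma^{-4}G^2\bar m^2+13\Gamma(R_1)^2R_1^2 .$$

Substitute this into (6), keeping one term $-\alpha^2G^2\|\Delta\|^2$. The terms in $\bar m^2$ total at most $396\gamma^{-4}\alpha^2G^2\bar m^2$. By (4) and $\alpha G\le c_0$, this is at most $4\alpha\gamma G\bar m\|\Delta\|$, so they are absorbed. ∎

### A.4. Proof for Theorems 2 and 4(a)

Let $\mathcal T$ be the first $t$ with $\alpha_tG(\Delta_t)>c_0$, and let $\theta\le\min(T,\mathcal T)$ be a stopping time. Summing Lemma 1 gives

$$\mathbb E\Phi_\theta+\mathbb E\sum_{t<\theta}\alpha_t^2\Big(\tfrac12J_t+G(\Delta_t)^2\|\Delta_t\|^2\Big)\le C(1+\tau_T). \tag{7}$$

Since $\|v\|^2=2m+\|Q\|_*$, we have $\|v\|^4\le C(1+\Phi)$. Thus

$$\mathbb E\|v_\theta\|^4\le C(1+\tau_T). \tag{8}$$

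The product evolves by

$$\Delta'=\Delta-\alpha(BB^\top H+HA^\top A)+\alpha^2H\Delta^\top H .$$

Smoothness and unbiasedness therefore imply

$$\mathbb EF(v')\le F(v)-\alpha\|\nabla F(v)\|^2+\alpha^2G^3\|\Delta\|+2L\alpha^2\bar J+L\alpha^4G^4\|\Delta\|^2 .$$

Concavity gives $G\le\Gamma(1)\max(1,\|\Delta\|)$. Before time $\mathcal T$, the last three terms are thus at most $C\alpha^2(1+\bar J+G^2\|\Delta\|^2)$. Summing and using (7),

$$\mathbb E\sum_{t<\theta}\alpha_t\|\nabla F(v_t)\|^2\le C(1+\tau_T). \tag{9}$$

In Theorem 2 we have $\mathcal T=\infty$. The first two claims are (9) and (8) with $\theta=T$. For the third, stop at $T$ or when $\sigma_t^4$ first reaches $\lambda$, and apply Markov's inequality to (8).

For Theorem 4(a), take $\theta=\min(T,\mathcal T)$. If $\mathcal T\le T$, then $\|v_\theta\|^2\ge\|\Delta_\theta\|>\Gamma^{-1}(c_0/\alpha)$. By (8), this has probability at most $C(1+\alpha^2T)/\Gamma^{-1}(c_0/\alpha)^2$. Markov's inequality applied to (9) finishes the proof. ∎

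### A.5. The hard losses

From here on, all implied constants are absolute, and $\alpha_*$ is sufficiently small. Algorithm 1 commutes with orthogonal changes of basis. We may therefore assume that $A_0=[\Sigma\ \ 0]$, with $\Sigma$ diagonal and $\Sigma_{11}=1$.

Let $y_\pm=\cos(\pi/6)e_1\pm\sin(\pi/6)e_2\in\mathbb R^d$. For $p\in\mathbb R^d$, define

$$\ell_\pm(p)=-\frac{\langle y_\pm,p\rangle}{\nu(\|p\|)}+\frac13(\|p\|-1)_+^3,\qquad \nu(w)=\begin{cases}(1+w^2)/2,&w\le1,\\ w,&w\ge1.\end{cases}$$

This is a cosine-similarity loss, smoothed near zero, with a cubic penalty on the norm.

Given $x_0\in[0,1)$, choose an orthonormal basis $h_1,h_2$ of $\operatorname{span}(e_1,e_k)\subset\mathbb R^k$ such that $e_1=\sqrt{1-x_0^2}\,h_1+x_0h_2$. We use three scalar profiles:

- $\psi$ is a fixed smooth function, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$.
- $\omega$ is a fixed smooth function, equal to $1$ on $[3,4]$ and to $0$ outside $(2,5)$.
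- $\rho$ is 2-Lipschitz and equals $\min\{1,(w-3)_+\}$ on $[0,5]$. Its values beyond $5$ will be chosen later.

The sample losses are

$$f_\pm(\Delta)=\psi(\|\Delta\|)\Big(\ell_\pm(\Delta h_1)-\tfrac12\|\Delta h_2\|^2\Big)+K\omega(\|\Delta\|)\big(\|\Delta h_1\|^2-1\big)+\int_0^{\|\Delta\|}\rho . \tag{10}$$

Here $K\ge1$ is an absolute constant that bounds the gradient of the sum of the first and third terms on $3\le\|\Delta\|\le4$.

These losses are $L_0$-smooth, and their gradients are at most $G_0$ on $\|\Delta\|\le5$, for absolute constants $L_0$ and $G_0\ge1$. Outside that ball both gradients equal $\rho(\|\Delta\|)\Delta/\|\Delta\|$. So the loss belongs to $\mathcal F(\Gamma)$ whenever $\Gamma(0)\ge G_0$ and $1\le\rho\le\Gamma$ on $[5,\infty)$.

**Reduction to rank one.** If the columns of $\Delta$ lie in $\operatorname{span}(e_1,e_2)$ and its rows lie in $\operatorname{span}(h_1,h_2)$, the same holds for $\nabla f_\pm(\Delta)$. Rows $2,\dots,r$ of $A_0$ are orthogonal to $h_1$ and $h_2$. By induction, only the first column $\beta$ of $B$ and the first row $(ah_1+xh_2)^\top$ of $A$ ever change. Write

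$$b=\|\beta\|,\qquad w=ab,\qquad u=xb,\qquad \bar a=\sqrt{a^2+x^2},\qquad z=2+b^2-a^2 .$$

Then $\|\Delta\|=\bar ab=\sqrt{w^2+u^2}$. When $\|\Delta\|\ge5$, either sample gives

$$\bar a'=|\bar a-qb|,\qquad b'=|b-q\bar a|,\qquad q=\alpha\rho(\bar ab), \tag{11}$$

and $\|\nabla F\|^2=\rho(\bar ab)^2(\bar a^2+b^2)$.

### A.6. Proof for Theorem 3

**Lemma 6.** *Let $\alpha_t\le\bar\alpha\le\alpha_*$ and $x_0^2\le\bar\alpha$. Let $n\le\infty$ be the first time that $u_t\ge1$ or $x_t^2>\bar\alpha$. For every sample sequence and all $t\le n$,*

$$0<a_t\le2,\qquad w_t\le1+O(\sqrt{\bar\alpha}),\qquad \max(a_t^2,b_t^2)\ge z_t/9,\qquad 1\le z_t\le C\sqrt{1+\tau_t},$$

*and $w_t\ge1$ whenever $b_t\ge2$. On an event $\mathcal E$ of probability at least $1-e^{-2/\bar\alpha^2}$, we also have $z_t^2\ge(1+\tau_t)/30$ for all $t\le n$.*

**Proof.** We argue by induction on $t$. For $t<n$, the claimed bounds give $\|\Delta_t\|<2$. In this region (10) equals $\ell_\pm(\Delta h_1)-\|\Delta h_2\|^2/2$.

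*The recursion.* Let $\hat\beta=\beta/b$, with $\hat\beta=e_1$ at $t=0$. Let $\phi$ be the angle between $\hat\beta$ and the sampled target $y$. For $\|p\|\le2$, we have $\nabla\ell(p)=-y/\nu(\|p\|)+\lambda p$ with a scalar $\lambda=O(1)$. Hence $\beta'$ is a positive combination of $\beta$ and $y$. It follows that $\beta$ stays in the cone generated by $y_\pm$, and $\phi\le\pi/3$.

Let $\mu$ be the component of $\nabla\ell(w\hat\beta)$ along $\hat\beta$. Differentiation gives

$$\mu=-\frac{2(1-w^2)}{(1+w^2)^2}\cos\phi\in[-2,0]\quad(w\le1),\qquad \mu=(w-1)^2\quad(w\ge1).$$

The orthogonal component has norm $\sin\phi/\nu(w)$. Therefore

$$a'=a-\alpha\mu b,\qquad x'=(1+\alpha b^2)x,\qquad b'^2=(b-\alpha\mu a+\alpha x^2b)^2+\frac{\alpha^2a^2\sin^2\phi}{\nu(w)^2}. \tag{12}$$

Consequently,

$$z'-z=-\alpha^2\mu^2(z-2)+\frac{\alpha^2a^2\sin^2\phi}{\nu(w)^2}+\iota, \tag{13}$$

where $\iota=2\alpha x^2b(b-\alpha\mu a)+\alpha^2x^4b^2$. In both phases below, $\iota\ge0$ and $|\alpha\mu|\le1$, so (13) preserves $z\ge1$.

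Also, $\alpha u^2=x(x'-x)\le(x'^2-x^2)/2$. Telescoping, and bounding the last term by $\bar\alpha$, gives

$$\sum_{t<n}\alpha_tu_t^2\le2\bar\alpha. \tag{14}$$

*Phase 1: before $w$ first reaches $1$.* Here $\mu\le0$, so $a$ is nondecreasing and $a^2\ge1-\bar\alpha$. Since $b<1/a$ and $z\ge1$, we get $b^2\le1+O(\bar\alpha)$, $a^2\le3$ and $z-2\le O(\bar\alpha)$. Each step has length $O(\bar\alpha)$. At the first iterate with $w\ge1$, we thus have $a,b\le2$ and $w-1=O(\bar\alpha)$.

*Phase 2: from that iterate on.* Put $\eta=(w-1)b^2$. We maintain the bounds $0<a\le2$ and $0\le\eta\le\bar\alpha^{1/3}$. They imply

$$b\ge\tfrac12,\qquad b^2/3\le z\le9b^2,\qquad \mu=\eta^2/b^4,\qquad a/\nu(w)=1/b .$$

By (12), $a'b=1+(\eta-\alpha\eta^2)/b^2$, so $0<a'\le a$. Moreover,

$$w'\ge(a-\alpha\mu b)(b-\alpha\mu a)\ge w-17\alpha\eta(w-1)\ge1 .$$

In the other direction, (12) gives $b'/b\le1+(\alpha u^2+4\alpha^2)/b^2$. Combining this with the formula for $a'b$,

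$$\eta'\le\eta-\alpha\eta^2+O(\alpha^2)+O(\alpha u^2).$$

The first three terms total at most $\max\{\eta,O(\sqrt{\bar\alpha})\}$. By (14), $\eta_t=O(\sqrt{\bar\alpha})$ throughout. This closes the induction.

*Upper bound on $z$.* In Phase 1, $z\le3$. In Phase 2, (13) gives $z'\le z+O(\alpha^2/z)+3\alpha u^2$. By (14), the quantity $\hat z_t=z_t-3\sum_{j<t}\alpha_ju_j^2$ is at least $1/2$, and it satisfies $\hat z'^2\le\hat z^2+O(\alpha^2)$. Hence $z_t^2\le C(1+\tau_t)$.

*Lower bound on $z$.* In both phases, $za^2/\nu(w)^2\ge1/3$ and $z\mu^2(z-2)\le O(\bar\alpha)$. Thus (13) gives

$$z'^2-z^2\ge2z(z'-z)\ge\alpha^2\big(\tfrac23\sin^2\phi-O(\bar\alpha)\big).$$

For $t<n$, let $I_t$ indicate that the target farther from $\hat\beta_t$ is sampled, with a fixed rule for ties. For $t\ge n$, let it indicate the sample $+$. The $I_t$ are independent fair bits, and before time $n$ we have $\sin^2\phi_t\ge I_t/4$.

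By Hoeffding's lemma, the process

$$\exp\Big(-2\bar\alpha^{-2}\sum_{j<t}\alpha_j^2(I_j-\tfrac14)\Big)$$

is a nonnegative supermartingale. Ville's inequality gives an event $\mathcal E$, of the stated probability, on which $\sum_{j<t}\alpha_j^2I_j\ge\tau_t/4-1$ for all $t$. On this event,

$$z_t^2\ge\tfrac56+\big(\tfrac1{24}-O(\bar\alpha)\big)\tau_t\ge(1+\tau_t)/30 . \qquad ∎$$

To prove Theorem 3, take $x_0=0$ and $\rho=1$ on $[5,\infty)$. This loss lies in $\mathcal F(G_0)$ and does not depend on the schedule. We have $x_t=0$ for all $t$, so $n=\infty$ and $\|\Delta_t\|=w_t\le2$. Finally, $z_t/9\le\sigma_t^2\le4z_t$, and Lemma 6 gives both bounds on $\sigma_t$. ∎

### A.7. Proof for Theorem 4(b)

A small positive $x_0$ acts as a timer. It sends $\Delta$ out of the ball of radius $5$ after the adapter has grown to a prescribed size.

**Lemma 7.** *Let the step size $\alpha\le\alpha_*$ be constant, and let $T\ge C\alpha^{-4}$ be an integer. There is a choice of $x_0$ such that, on $\mathcal E$, the first iterate with $\|\Delta_t\|>5$ has $t\le7T+1$ and*

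$$b_t^2\ge\alpha\sqrt T/7,\qquad \bar a_t\le b_t/9 .$$

*Neither $\mathcal E$ nor the trajectory up to this iterate depends on the values of $\rho$ beyond $5$.*

**Proof.** Let $s=\alpha^2\sqrt T$, which exceeds a large constant, and set $x_0=s^{-3T}$. Apply Lemma 6 with $\bar\alpha=\alpha$.

For $t\le\min(T,n)$, we have $1+\alpha b_t^2\le1+O(s)\le s^2$. So (12) gives $x_t\le s^{-T}<\sqrt\alpha$ and $u_t^2\le s^{2-2T}/\alpha<1$. Hence $n>T$.

On $\mathcal E$, for $T\le t\le n$, we have $b_t^2\ge z_t-2\ge\alpha\sqrt T/6$. Each step from time $T$ until time $n$ therefore multiplies $x$ by at least $s/6\ge\sqrt s$. If $n>7T$, this would give $x_{7T}\ge1$, a contradiction. Hence $n\le7T$.

At time $n$ we have $\alpha b_n^2\ge1$, so either stopping condition implies $u_n\ge1$. Also $w_n=1+O(\sqrt\alpha)$. Since $u_{n-1}<1$, (12) gives $\bar a_n=O(\alpha b_n)$. If $\|\Delta_n\|>5$, we are done.

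Otherwise, we claim that either sample satisfies $\|H^\top\hat\beta\|\ge1/2$. The factor $w_n^2-1$ in (10) is $O(\sqrt\alpha)$, which gives three cases:

- If $\|\Delta_n\|\le3$, then $\hat\beta^\top Hh_2=-u_n+O(\sqrt\alpha)$.
- If $3<\|\Delta_n\|<4$, then $\hat\beta^\top Hh_1\ge2Kw_n-K\ge1$.
- If $4\le\|\Delta_n\|\le5$, then $\hat\beta^\top Hh_2=u_n/\|\Delta_n\|+O(\sqrt\alpha)\ge1/2$.

It follows that

$$\alpha b_n/2-5/b_n\le\bar a_{n+1}\le O(\alpha b_n),\qquad b_{n+1}=(1+O(\alpha^2))\,b_n .$$

Since $\alpha b_n^2\ge s/6$ is large, $\|\Delta_{n+1}\|>5$, and the stated bounds hold. All gradients used so far were evaluated in $\|\Delta\|\le5$. ∎

We now prove Theorem 4(b). Put $M=\Gamma^{-1}(2/\alpha)$. Sublinearity gives $\alpha M\to\infty$ as $\alpha\to0$. We may therefore apply Lemma 7 with $T=\lceil(7000M/\alpha)^2\rceil$. On $\mathcal E$, the trajectory leaves the ball with $b^2\ge1000M$ and $\bar a\le b/9$.

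**Step 1: growth to size $M$.** First use the profile

$$\rho_0(w)=\min\Big\{\max\Big(1,\frac w{\alpha M}\Big),\ \frac1{10\alpha}\Big\},\qquad w\ge5 .$$

Concavity gives $\Gamma(w)\ge(2/\alpha)\min(w/M,1)$, so $\rho_0\le\Gamma$.

Write $N=\bar ab$, and suppose that $5<N\le2M$ and $b^2\ge500M$. In (11), we then have $N/(20M)\le q\le1/10$ and $\bar a/b\le q/25$. Hence

$$b'\ge\Big(1-\frac N{5000M}\Big)b,\qquad \bar a'\le b'/9,\qquad N'\ge0.9\,qb^2\ge20N .$$

The values of $N$ at these steps sum to at most $3M$. So $b$ decreases by less than $0.1\%$ in total, and the condition $b^2\ge500M$ persists. Within $O(\log M)$ steps, $N$ exceeds $2M$. Before then it visits $[M,2M]$ at most once.

**Step 2: choosing the loss.** The interval $[M,2M]$ contains $\lfloor\alpha M/2\rfloor$ disjoint open intervals of length $2/\alpha$. For at least one of them, say $\mathcal I$, the probability that $\mathcal E$ holds and $N$ visits $\mathcal I$ during Step 1 is at most $1/\lfloor\alpha M/2\rfloor$.

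Define $\rho=\rho_0$ to the left of $\mathcal I$ and $\rho=2/\alpha$ to its right, and interpolate linearly on $\mathcal I$. This profile is 1-Lipschitz and satisfies $1\le\rho\le\Gamma$ on $[5,\infty)$. The loss thus lies in $\mathcal F(\Gamma)$.

The new trajectory agrees with the old one up to the first iterate beyond the left endpoint of $\mathcal I$. With probability at least

$$1-e^{-2/\alpha^2}-1/\lfloor\alpha M/2\rfloor ,$$

that iterate lies to the right of $\mathcal I$, satisfies $\bar a\le b/9$, and occurs before time $8T$.

**Step 3: divergence.** To the right of $\mathcal I$ we have $q=2$. Two applications of (11) give

$$(\bar a,b)\ \mapsto\ (2b-\bar a,\ b-2\bar a)\ \mapsto\ (3\bar a,3b).$$

The middle product exceeds $\bar ab$ because $\bar a\le b/9$, so $q=2$ is valid at both steps. The pattern repeats forever, and $\|\Delta_t\|$ is multiplied by $9$ every two steps. Also $\|\nabla F\|^2=\rho^2(\bar a^2+b^2)\ge\|\Delta\|$. The claim follows with $T_*=8T$. ∎

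### A.8. Proof for Proposition 5

**(a)** Take $\rho=1$ on $[5,\infty)$ and apply Lemma 7 with $\lfloor T/8\rfloor$ in place of $T$. On $\mathcal E$, the exit occurs by time $T$. At that iterate, $\|\nabla F\|^2=\bar a^2+b^2\ge c\alpha\sqrt T$.

**(b)** Start again with $\rho=1$ on $[5,\infty)$. Apply Lemma 7 with $T$ large enough that $\alpha b^2\ge100$ at the exit. Fix one sample sequence in $\mathcal E$. Its prefix up to the exit has probability at least $2^{-7T-1}$.

If the exit point has $\bar ab<6$, take one more step. By (11), this gives $\bar ab\ge50$. In either case we obtain a point with $\bar ab\ge6$ and $\alpha b^2\ge50$, and the norms of all earlier products are at least $1$ below this value of $\bar ab$.

From that point, generate a sequence by the rule

$$(\bar a,b)\mapsto(\bar a+\alpha b,\ b+\alpha\bar a).$$

Its products $N_0,N_1,\dots$ satisfy $N_{j+1}\ge N_j+50$. Now redefine

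$$\rho(w)=\min\Big\{1,\ 2\min_j|w-N_j|-1\Big\},\qquad w\ge5 .$$

This profile is 2-Lipschitz, satisfies $|\rho|\le1$ and $\rho(5)=1$, and leaves the earlier steps unchanged. Each dip reduces $\int\rho$ by $2$, and the dips are at least $50$ apart. Hence $f(\Delta)\ge\|\Delta\|/2-C$.

Since $\rho(N_j)=-1$, (11) shows that after the fixed prefix the algorithm follows the generated sequence, whichever samples are drawn. Along it, $\bar a+b$ grows by the factor $1+\alpha$ at each step, and $\|\nabla F\|^2\ge(\bar a+b)^2/2$. The prefix has a fixed positive probability, so $\mathbb E\|\nabla F(v_t)\|^2$ grows exponentially. ∎
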